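# Verlet is asymptotically optimal for optimally truncated modified Hamiltonian Monte Carlo: periodic potentials with exponential Fourier decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified Hamiltonian Monte Carlo (MHMC) methods perform their Metropolis test with a truncated modified Hamiltonian. At truncation order four, adaptively tuned splitting integrators improve on the Verlet scheme. We ask what remains of this advantage when the order is also optimized.

We consider, in fixed dimension, any periodic potential whose Fourier coefficients decay at an exact exponential rate $R\in(0,\infty)$. The rejection probability is averaged over the canonical distribution and maximized over step sizes up to $\Delta t$ and over two consecutive leg lengths of bounded duration. We prove that its infimum over all truncation orders and all palindromic $s$-stage splittings with bounded coefficients is

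$$\exp\Big(-\big(\tfrac32+o(1)\big)\,(2\pi sR/\Delta t)^{2/3}\Big),\qquad \Delta t\to0 .$$

Verlet attains this exponent, and no other fixed integrator with nonnegative drift coefficients does. Every other fixed two-stage integrator needs asymptotically twice as many force evaluations for the same rejection rate. The two-stage parameter that minimizes the mean error constant at even order $k$ lies within $2^{-k+o(k)}$ of the Verlet value $1/4$. The lower bounds require no genericity assumption.

## Introduction

The acceptance rate of an MHMC method depends on the integrator and on the order $k$ at which its modified Hamiltonian is truncated. Akhmatskaya, Fernández-Pendás, Radivojević and Sanz-Serna [1] fixed $k=4$ and optimized the integrator. Their Modified Adaptive Integration Approach (MAIA) selects the parameter $b$ of a two-stage splitting by minimizing the worst expected energy error of a harmonic model over a range of step sizes. Three-stage schemes and sixth-order formulas were studied in Ref. [2].

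The preferred parameter moves with the order. It is about $0.19$ for the true Hamiltonian [3] and about $0.23$ for $k=4$ [1], while Verlet corresponds to $0.25$. Much higher orders are computable [4,5]. It is therefore natural to ask where the parameter goes as $k$ grows, and how low the rejection rate can be made by adapting the integrator and the order together.

Backward error analysis gives exponentially small upper bounds for the modified energy error on compact sets [6–8], and continuous averaging relates such exponents to singularities in complex time [9]. Upper bounds alone cannot rank integrators. Exponentially small lower bounds are delicate even for a single map, as the separatrix splitting of the standard map shows [10]. Verlet is known to have the longest linear stability interval per force evaluation (see Ref. [11]), but that property concerns large steps.

The closest earlier work is that of Moan and Niesen [5]. They observed numerically that Verlet and two fourth-order splittings have the same exponent in the drift of the modified energy. They concluded that the cheapest method is preferable for this purpose.

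In this paper we determine the exact exponent of the canonical rejection rate as $\Delta t\to0$, for periodic potentials with an exact exponential rate of Fourier decay and in fixed dimension. As in MAIA, the criterion is a worst case over smaller steps. The result proves a counterpart of the observation in Ref. [5]. It also shows that bounded coefficients cannot improve on the Verlet exponent, even if they are adapted to the potential and the step size. Complete proofs are given in the Supporting Information.

## Modified Hamiltonian Monte Carlo methods

Let $q$ lie in a flat torus of fixed dimension $D$, let $p\in\mathbb R^D$, and put

$$H=T+U,\qquad T=\tfrac12\,p\cdot p,\qquad U(q)=\sum_{\xi\ne0}\hat U(\xi)e^{i\xi\cdot q}.$$

The canonical distribution is $\mu\propto e^{-H}$. A general mass matrix and temperature are reduced to this case by linear rescaling. Throughout, $U$ is real and

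$$\lim_{K\to\infty}\frac1K\log\max_{|\xi|\ge K}|\hat U(\xi)|=-R,\qquad 0<R<\infty. \tag{1}$$

Thus $U$ is holomorphic for $|\operatorname{Im}q|<R$, but is not entire. For example, particles on a circle with the soft-core pair potential $1/(\cosh a-\cos(q_i-q_j))$ satisfy (1) with $R=a/\sqrt2$.

The drift and kick flows are $\phi^T_t(q,p)=(q+tp,p)$ and $\phi^U_t(q,p)=(q,p-t\nabla U(q))$. We consider palindromic compositions with real coefficients,

$$\psi_h=\phi^T_{a_Jh}\circ\phi^U_{b_Jh}\circ\cdots\circ\phi^T_{a_1h}\circ\phi^U_{b_1h}\circ\phi^T_{a_0h},\qquad \sum a_\nu=\sum b_\nu=1. \tag{2}$$

The integrator has $s$ stages, and costs $s$ force evaluations per step, if $J=s$, or if $J=s+1$ and $a_0=a_J=0$. Fix $s$ and $A\ge1$, and let $\mathcal S$ be the set of $s$-stage integrators with $|a_\nu|,|b_\nu|\le A$. By *Verlet* we mean $s$ consecutive velocity Verlet steps, or $s$ consecutive position Verlet steps, of length $h/s$.

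The kicks occur at the fractional times $c_\nu=a_0+\dots+a_{\nu-1}$. Their harmonics are

$$\kappa_n=\sum_\nu b_\nu e^{2\pi inc_\nu}.$$

The two-stage family of Refs. [1,2] has kicks of weights $b,\,1-2b,\,b$ at times $0,\frac12,1$. We allow $0\le b\le\frac12$. For this family $\kappa_1=4b-1$ and $\kappa_2=1$.

With the bracket $[f,g]=\nabla_pf\cdot\nabla_qg-\nabla_qf\cdot\nabla_pg$, the Baker–Campbell–Hausdorff (BCH) formula defines the formal modified Hamiltonian through

$$e^{h\tilde H}=e^{a_0hT}e^{b_1hU}e^{a_1hT}\cdots e^{b_JhU}e^{a_JhT}. \tag{3}$$

For $k\ge1$ we write

$$\tilde H=T+\sum_{j\ge0}h^jV_j,\qquad \tilde H^{[k]}=T+\sum_{j<k}h^jV_j,\qquad V_0=U.$$

By symmetry $V_j=0$ for odd $j$. The part of $V_j$ with $n\ge1$ factors $U$ is homogeneous of degree $j+2-2n$ in $p$. Hence $V_j$ has degree at most $j$, and $\tilde H^{[k]}$ is even in $p$. Since $f\circ\psi_h=e^{h\operatorname{ad}\tilde H}f$ as a Taylor series in $h$ [12], the one-step error satisfies

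$$E_k:=\tilde H^{[k]}\circ\psi_h-\tilde H^{[k]}=-h^{k+1}[H,V_k]+O(h^{k+2}). \tag{4}$$

An integration leg of $\ell$ steps has energy error and mean rejection probability

$$\Delta_\ell=\tilde H^{[k]}\circ\psi_h^\ell-\tilde H^{[k]},\qquad r_\ell=\mathbb E_\mu\big[1-\min\{1,e^{-\Delta_\ell}\}\big].$$

Fix $\tau>0$, and let $L$ be any integer with $1\le L\le\tau/\Delta t$. Our criterion is

$$\mathcal R(\psi,k,\Delta t)=\sup_{0<h\le\Delta t}\max\{r_L,r_{L+1}\}. \tag{5}$$

The use of two consecutive lengths rules out accidental cancellation at the end of a leg. All estimates below are uniform in $L$.

We average with respect to $\mu$ because $\exp(-\tilde H^{[k]})$ need not be integrable. A proper importance density is obtained by clipping $\tilde H^{[k]}-H$ to $[-1,1]$, and we also treat the sampler that uses it.

## Adaptive integrators at high truncation order

### The lowest rejection rate

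For $n\ge1$, set

$$\Lambda_n=\left(\frac{2\pi nR}{\Delta t}\right)^{2/3}.$$

**Theorem 1.** *Assume (1) and let $\Delta t\to0$.*

*(a) The optimum over integrators and orders is*

$$\inf_{\psi\in\mathcal S}\ \inf_{k\ge1}\ \mathcal R(\psi,k,\Delta t)=e^{-(3/2+o(1))\Lambda_s}.$$

*Verlet with $k=\lceil\Lambda_s\rceil$ attains this exponent.*

*(b) For fixed $\psi\in\mathcal S$ with $\kappa_1\ne0$,*

$$\inf_{k\ge1}\mathcal R(\psi,k,\Delta t)=e^{-(3/2+o(1))\Lambda_1}.$$

*The order $k=\lceil\Lambda_1\rceil$ attains this exponent.*

*(c) For fixed $\psi\in\mathcal S$ that has all $a_\nu\ge0$ and is not Verlet,*

$$\inf_{k\ge1}\mathcal R(\psi,k,\Delta t)\ge e^{-(3/2+o(1))\Lambda_{s-1}}.$$

*(d) For the attaining choices in (a) and (b), the same exponents hold if $r_\ell$ in (5) is replaced by the stationary rejection rate of the legs of the clipped sampler.*

The quantity $\Lambda_s$ depends on $s$ and $\Delta t$ only through $s/\Delta t$, the number of force evaluations per unit time. Additional stages therefore do not improve the exponent at a given cost. By (b), a fixed method with $\kappa_1\ne0$ needs asymptotically $s$ times as many force evaluations as Verlet, whatever its order of accuracy. This covers the two-stage M-ME and M-BCSS schemes used in Ref. [1].

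The exponent has a heuristic explanation, based on viewing a splitting as a periodically kicked system [13]. The mode $\xi$ resonates with the $n$th harmonic of the kicks when $\Delta t\,\xi\cdot p=2\pi n$. The strongest such mode has amplitude about $\exp(-2\pi nR/(\Delta t|p|))$. The product of this amplitude and the weight $e^{-|p|^2/2}$ peaks at $|p|^2=\Lambda_n$, with value $e^{-3\Lambda_n/2}$. This balance is the one in the Landau–Teller theory of vibrational relaxation [14]. With $s$ kicks one can cancel at most the first $s-1$ harmonics, and Verlet does so.

The heuristic ignores all terms nonlinear in $U$, which could dominate or cancel an exponentially small quantity. The proof controls them by analytic continuation to infinite momentum. There, the resonant part of the error is explicit and independent of $k$. A minimum modulus estimate then carries this information back to $|p|^2\approx\Lambda_n$ without loss in the exponent.

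### The limit of the adaptive parameter

One may also let $h\to0$ first, at a fixed even order. By (4), the relevant error constant for the two-stage family is then

$$\mathcal E_k(b)=\mathbb E_\mu\big|[H,V_k]\big|.$$

Minimizing it is a system-specific version of the minimum error principle of Refs. [2,3]. Both ways of optimizing lead to Verlet.

**Theorem 2.** *Assume (1) and consider the two-stage family.*

*(a) If $b$ and $k$ depend on $\Delta t$ in such a way that $\mathcal R\le e^{-(3/2+o(1))\Lambda_2}$ as $\Delta t\to0$, then*

$$|4b-1|\le e^{-(3/2+o(1))(\Lambda_2-\Lambda_1)}.$$

*(b) As $k\to\infty$ through even values, with $b$ fixed,*

$$\mathcal E_k(b)=e^{o(k)}\,(k!)^{3/2}\times\begin{cases}(2\pi R)^{-k},&b\ne1/4,\\(4\pi R)^{-k},&b=1/4.\end{cases}$$

*Every minimizer $b^{[k]}$ of $\mathcal E_k$ on $[0,\frac12]$ satisfies $|4b^{[k]}-1|\le2^{-k+o(k)}$.*

The trend is visible at low order. By (S10) below, the part of $V_k$ of top degree in $p$ vanishes at

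$$b=\frac14-\frac1{4(2^k-1)}.$$

For $k=2,4,6$ these values are $0.1667$, $0.2333$ and $0.2460$. The middle one is close to the M-ME value $0.2306$ [1].

## Conclusions

For potentials satisfying (1), we have found the exact small-step exponent of the lowest rejection rate (5) that BCH truncations can deliver. Verlet attains it, and adaptation within a bounded family of splittings cannot improve it. The best two-stage parameter converges exponentially fast to $1/4$ as the order grows. These results are compatible with the gains of MAIA at $k=4$, and show that such gains do not reach the exponent once the order is optimized.

The analysis is asymptotic and in fixed dimension. It does not cover entire potentials, or potentials with real singularities such as Lennard-Jones. It concerns the Metropolis test after an integration leg, and does not account for the momentum update, the variance of the importance weights or the cost of evaluating $\tilde H^{[k]}$.

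## References

1. Akhmatskaya, E.; Fernández-Pendás, M.; Radivojević, T.; Sanz-Serna, J. M. Adaptive splitting integrators for enhancing sampling efficiency of modified Hamiltonian Monte Carlo methods in molecular simulation. *Langmuir* **2017**, *33*, 11530–11542.
2. Radivojević, T.; Fernández-Pendás, M.; Sanz-Serna, J. M.; Akhmatskaya, E. Multi-stage splitting integrators for sampling with modified Hamiltonian Monte Carlo methods. arXiv:1807.04131, **2018**.
3. McLachlan, R. I. On the numerical integration of ordinary differential equations by symmetric composition methods. *SIAM J. Sci. Comput.* **1995**, *16*, 151–168.
4. Engle, R. D.; Skeel, R. D.; Drees, M. Monitoring energy drift with shadow Hamiltonians. *J. Comput. Phys.* **2005**, *206*, 432–452.
5. Moan, P. C.; Niesen, J. On an asymptotic method for computing the modified energy for symplectic methods. *Discrete Contin. Dyn. Syst.* **2014**, *34*, 1105–1120.
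6. Benettin, G.; Giorgilli, A. On the Hamiltonian interpolation of near-to-the identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.* **1994**, *74*, 1117–1143.
7. Hairer, E.; Lubich, C. The life-span of backward error analysis for numerical integrators. *Numer. Math.* **1997**, *76*, 441–462.
8. Reich, S. Backward error analysis for numerical integrators. *SIAM J. Numer. Anal.* **1999**, *36*, 1549–1570.
9. Pronin, A. V.; Treschev, D. V. Continuous averaging in multi-frequency slow-fast systems. *Regul. Chaotic Dyn.* **2000**, *5*, 157–170.
10. Gelfreich, V. G. A proof of the exponentially small transversality of the separatrices for the standard map. *Commun. Math. Phys.* **1999**, *201*, 155–216.
11. Blanes, S.; Casas, F.; Sanz-Serna, J. M. Numerical integrators for the Hybrid Monte Carlo method. *SIAM J. Sci. Comput.* **2014**, *36*, A1556–A1580.
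12. Hairer, E.; Lubich, C.; Wanner, G. *Geometric Numerical Integration*, 2nd ed.; Springer, 2006.
13. Wisdom, J.; Holman, M. Symplectic maps for the n-body problem: stability analysis. *Astron. J.* **1992**, *104*, 2022–2029.
14. Landau, L.; Teller, E. Zur Theorie der Schalldispersion. *Phys. Z. Sowjetunion* **1936**, *10*, 34–43.
15. Faou, E.; Grébert, B. Hamiltonian interpolation of splitting approximations for nonlinear PDEs. *Found. Comput. Math.* **2011**, *11*, 381–415.
16. Levin, B. Ya. *Lectures on Entire Functions*; American Mathematical Society, 1996.

# Supporting Information

For complex vectors, $|\cdot|$ is the Hermitian norm and the dot product is bilinear. Positive constants $c,C$ may depend on $U,s,A,\tau$ and on fixed auxiliary parameters. They do not depend on $j,k,L,\Delta t$ or on $\psi\in\mathcal S$.

## 1 Growth of the coefficients of the modified Hamiltonian

Replace $U$ by $tU$ in (3), and let $Z(t)=hT+Y(t)$ be the logarithm of the product. The formula for the derivative of the exponential [12, Section III.4] gives $Y(0)=0$ and

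$$Y'=\frac{\operatorname{ad}Z}{e^{\operatorname{ad}Z}-1}\,G,\qquad G=\sum_\nu b_\nu\, e^{a_0\operatorname{ad}hT}e^{tb_1\operatorname{ad}hU}\cdots e^{a_{\nu-1}\operatorname{ad}hT}(hU). \tag{S1}$$

Here $z/(e^z-1)=\sum B_nz^n/n!$ has radius of convergence $2\pi$. Setting $t=0$ shows that the part of $V_j$ linear in $U$, which is its part of degree $j$ in $p$, equals

$$g_j\,(p\cdot\nabla)^jU,\qquad\text{where}\quad \sum_jg_jz^j=\frac z{e^z-1}\sum_\nu b_\nu e^{c_\nu z}. \tag{S2}$$

We now show that at large momentum the nonlinear terms do not increase the exponential growth rate associated with the radius $2\pi$. The use of this Bernoulli series under a frequency cutoff is familiar from splitting methods for partial differential equations [15].

**Proposition S1.** *For $0<R'<R$ there are $\sigma,P_0,C>0$ such that*

$$|V_j(q,p)|\le C\,j!\left(\frac P{2\pi R'}\right)^j$$

*for all $j\ge0$, all $P\ge P_0$, and all complex $q,p$ with $|\operatorname{Im}q|\le\sigma$ and $|p|\le P$.*

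*Proof.* Choose $0<\theta<1$ and $R_1<R_2<R$ with $\theta R_1\ge R'$. Put $\sigma=(R_2-R_1)/2$, and assume $P\ge1$.

Let $\mathcal F_{m,K}$ be the space of functions $f=\sum_{|\xi|\le K}f_\xi(p)e^{i\xi\cdot q}$ whose coefficients are polynomials of degree at most $m$. Write

$$|f|_P=\sum_\xi\sup_{|p|\le P}|f_\xi(p)|.$$

The supremum of a polynomial of degree at most $m$ grows by at most $(1+1/m)^m\le e$ when the radius increases from $P$ to $P(1+1/m)$. Cauchy's estimate therefore bounds its unit directional derivatives on $|p|\le P$ by $em/P$ times its supremum there. For $f\in\mathcal F_{m,K}$ and $f'\in\mathcal F_{m',K'}$ we obtain

$$\big|[T,f]\big|_P\le PK|f|_P,\qquad \big|[f,f']\big|_P\le\frac eP(mK'+m'K)\,|f|_P|f'|_P. \tag{S3}$$

Let $U_K$, $K\ge1$, collect the modes of $U$ with $K-1<|\xi|\le K$. Replace $U$ by $U_x=\sum x^KU_K$, where $x$ is a formal variable. Then $V_j$ becomes $\sum_Kx^KV_{j,K}$, with $V_{j,K}\in\mathcal F_{j+1,K}$. Multilinearity and absolute convergence give $V_j=\sum_KV_{j,K}$.

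Fix $j$ and an integer $K_0\ge\max\{1,j/(eR)\}$. Let $\mathfrak g$ consist of the formal sums

$$f=\sum_{m=1}^{j+1}\sum_{K=1}^{K_0}h^mx^Kf_{m,K},\qquad f_{m,K}\in\mathcal F_{m,K},$$

with higher powers of $h$ or $x$ discarded in brackets. Then $\mathbb C\,hT\oplus\mathfrak g$ is a finite-dimensional nilpotent Lie algebra with ideal $\mathfrak g$, and (S1) holds in it with $U_x$ in place of $U$. Give $\mathfrak g$ the norm

$$\|f\|=\sum_{m,K}(m+K)\,\varrho^m e^{R_2K}|f_{m,K}|_P,\qquad \varrho=\frac{2\pi\theta}{P(K_0+1)}.$$

This norm satisfies

$$\|hU_x\|\le C\varrho,\qquad \|[hT,f]\|\le2\pi\theta\|f\|,\qquad \|[f,f']\|\le\frac C{\varrho P^2}\|f\|\,\|f'\|. \tag{S4}$$

The first bound follows from (1). The second follows from (S3) and $K(m+K+1)\le(K_0+1)(m+K)$. For the third, use (S3) and $mK'+m'K\le(m+K)(m'+K')$. Every retained term has

$$m+m'+K+K'\le j+1+K_0\le(eR+1)(K_0+1)\le \frac{C}{\varrho P}.$$

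By (S4), $\|G\|\le C_1\varrho$ for $0\le t\le1$. Put

$$C_2=\sum_{n\ge0}\frac{|B_n|}{n!}\big(\pi(1+\theta)\big)^n<\infty.$$

As long as $\|Y\|\le2C_1C_2\varrho$, the norm of $\operatorname{ad}Z$ on $\mathfrak g$ is at most $2\pi\theta+C/P^2$. This is at most $\pi(1+\theta)$ for $P\ge P_0$, where $P_0$ is independent of $j$ and $K_0$. Then $\|Y'\|\le C_1C_2\varrho$, and continuity gives $\|Y(1)\|\le C_1C_2\varrho$. The coefficient of $h^{j+1}x^K$ consequently satisfies

$$|V_{j,K}|_P\le C\left(\frac{P(K_0+1)}{2\pi\theta}\right)^je^{-R_2K},\qquad K\le K_0.$$

For each $K$ choose $K_0=\max\{K,\lceil j/(eR)\rceil\}$. Then

$$(K_0+1)^j\le C\,j!\,R_1^{-j}e^{R_1K}.$$

If $K_0=K$, this follows from $v^j\le j!\,e^v$. Otherwise it follows from $(j/(eR)+2)^j\le e^{2eR}j!\,R^{-j}$. Finally,

$$|V_j(q,p)|\le\sum_Ke^{\sigma K}|V_{j,K}|_P\le C\,j!\left(\frac P{2\pi\theta R_1}\right)^j\sum_Ke^{-\sigma K}.\qquad\blacksquare$$

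## 2 The energy error at infinite momentum

Introduce the variables and notation

$$p=y/u,\qquad h=\eta u,\qquad F_k(q,y,\eta,u)=\eta^{-k-1}E_k,\qquad \langle y\rangle=\max\{1,|y|\}.$$

**Proposition S2.** *For $0<R'<R$ there are $\epsilon,C>0$ such that every $F_k$, $k\ge1$, extends holomorphically to*

$$|\operatorname{Im}q|<\epsilon,\qquad |y|<2,\qquad |\eta|<\epsilon,\qquad |u|<\epsilon,$$

*and satisfies there*

$$|F_k|\le C\,k!\left(\frac{\langle y\rangle}{2\pi R'}\right)^k. \tag{S5}$$

*If $\eta\,\xi\cdot y=2\pi n$ for an integer $n\ge1$, then the $\xi$th Fourier coefficient of $F_k(\cdot,y,\eta,0)$ is*

$$-2\pi in\,\kappa_n\,\hat U(\xi)\,\eta^{-k-1}. \tag{S6}$$

*Proof.* Choose $R''\in(R',R)$, and take $\sigma,P_0$ from Proposition S1 for $R''$. In the new variables a drift is $q\mapsto q+a_\nu\eta y$, and a kick is $y\mapsto y-b_\nu\eta u^2\nabla U(q)$.

For sufficiently small $\epsilon\le\min\{\sigma,1/P_0\}$, the image $(q',y')$ after one step is holomorphic near the closure of the stated domain. Moreover,

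$$|\operatorname{Im}q'|\le\sigma,\qquad y'=y+\eta u^2w,\qquad |y'|\le(R''/R')\langle y\rangle,$$

where $w$ is bounded and holomorphic.

The function $W_j(q,y,u)=u^jV_j(q,y/u)$ is a polynomial in $y$ and $u$. Apply Proposition S1 with $P=R''\langle y\rangle/(R'|u|)$. It bounds $W_j$ by $Cj!(\langle y\rangle/2\pi R')^j$ at both $(q,y,u)$ and $(q',y',u)$, and by continuity also for $u=0$. Now

$$E_k=\eta\,y\cdot w+\tfrac12\eta^2u^2\,w\cdot w+\sum_{j<k}\eta^j\big(W_j(q',y',u)-W_j(q,y,u)\big). \tag{S7}$$

This expression is holomorphic, and by (4) it is divisible by $\eta^{k+1}$. On $|\eta|=\epsilon$, with $v=\epsilon\langle y\rangle/(2\pi R')$, the inequality $j!/k!\le1/(k-j)!$ gives

$$|E_k|\le C\sum_{j<k}j!\,v^j\le Ce^{1/v}\,k!\,v^k.$$

Since $v$ is bounded below, the maximum principle in $\eta$ proves (S5).

At $u=0$ we have $q'=q+\eta y$, $y'=y$ and $w=-\sum b_\nu\nabla U(q+c_\nu\eta y)$. The $\xi$th Fourier coefficient of the sum in (S7) contains the factor $e^{i\eta\xi\cdot y}-1$, which vanishes at resonance. The term $\eta\,y\cdot w$ gives (S6). $\blacksquare$

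## 3 Upper bound for the rejection rate

**Proposition S3.** *For $\psi\in\mathcal S$ and $k=\lceil\Lambda_1\rceil$, we have $\mathcal R\le e^{-(3/2+o(1))\Lambda_1}$. For Verlet and $k=\lceil\Lambda_s\rceil$, we have $\mathcal R\le e^{-(3/2+o(1))\Lambda_s}$.*

*Proof.* Fix $R'<R$. At a real point, take $1/u=P=\max\{|p|,2/\epsilon\}$ in (S5). Whenever $hP<\epsilon$,

$$|E_k|\le C\,k!\left(\frac{hP}{2\pi R'}\right)^k.$$

The force is bounded and a leg lasts at most $2\tau$, so the momentum changes by $O(1)$ along a leg. Let $k=\lceil\Lambda_1\rceil$. If initially $|p|\le2\sqrt k$, then $hP=O(1/k)$ throughout the leg. Summing over its $O(1/\Delta t)$ steps gives

$$|\Delta_\ell|\le\frac C{\Delta t}\,k!\left(\frac{\Delta t\,(|p|+C)}{2\pi R'}\right)^k.$$

In fixed dimension, the Gaussian tail and moments satisfy

$$\mu(|p|>2\sqrt k)=e^{-2k+o(k)},\qquad \mathbb E_\mu(|p|+C)^k=(k/e)^{k/2}e^{o(k)}. \tag{S8}$$

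The rejection probability at a point is at most $\min\{1,|\Delta_\ell|\}$. Hence, by Stirling's formula,

$$\mathcal R\le e^{-2k+o(k)}+e^{o(k)}\left(\frac{(k/e)^{3/2}\Delta t}{2\pi R'}\right)^k\le e^{-3k/2+o(k)}\left(\frac R{R'}\right)^k.$$

As $R'<R$ is arbitrary, the first assertion follows. For the second, apply this argument to the one-stage Verlet method, with maximal step $\Delta t/s$ and legs of $s\ell$ steps. $\blacksquare$

## 4 Lower bound for the rejection rate

We use a variant of the classical minimum modulus estimates [16].

**Lemma S4.** *Let $f$ be holomorphic in the unit disc, with $f(0)\ne0$ and $|f|\le e^N|f(0)|$. For $0<\delta\le1/4$ and an absolute constant $C$,*

$$\frac1\delta\int_0^\delta\log^+\frac{|f(0)|}{|f(x)|}\,dx\le\frac{CN}{\log(1/\delta)}.$$

*Proof.* Put $r=\sqrt\delta$. By Jensen's formula, $f$ has at most $N/\log(1/r)$ zeros $a$ with $|a|<r$. Write

$$f=f_0\prod_a\chi_a,\qquad \chi_a(z)=\frac{r(z-a)}{r^2-\bar az}.$$

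In $|z|<r$, the function $f_0$ has no zeros and satisfies $|f_0|\le e^N|f(0)|\le e^N|f_0(0)|$. Harnack's inequality for $N+\log|f_0(0)/f_0|$ gives $\log|f_0(0)/f_0(x)|\le4rN$ on $[0,\delta]$.

On the same interval, $|\chi_a(x)/\chi_a(0)|\ge\frac12\big|1-x/|a|\big|$. The mean of $\log^+(1/|1-t|)$ over any interval $[0,t_0]$ is at most $2$. Each zero therefore contributes at most $2+\log2$ to the mean in the statement. Adding the contributions and using $r\le C/\log(1/\delta)$ completes the proof. $\blacksquare$

The next lemma carries a lower bound from infinite to finite momentum.

**Lemma S5.** *Fix $C_0$. Let $\Lambda$ be sufficiently large and $N\ge\max\{k,\Lambda\}$. Suppose that $q_0,y_0$ are real, $|y_0|=1$, $0\le\eta_0\le\eta_*\le C_0/\Lambda$, and*

$$F_*:=|F_k(q_0,y_0,\eta_0,0)|\ge e^{-C_0N}N^k.$$

*Put $\gamma=(\log\Lambda)^{-1/2}$. Then there are*

$$\eta_1\in[(1-\gamma)\eta_*,\eta_*],\qquad u_1\in[(1-\gamma)\Lambda^{-1/2},\Lambda^{-1/2}],$$

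*and a set $S$ of real points $(q,p)$, of volume at least $c\Lambda^{-2D}$, on which*

$$|p|\le(1+C\gamma)\sqrt\Lambda,\qquad |F_k(q,u_1p,\eta_1,u_1)|\ge F_*e^{-C\gamma N}.$$

*Proof.* Take $R'=R/2$ in Proposition S2. Throughout its domain, $|F_k|\le e^{CN}N^k\le e^{(C+C_0)N}F_*$. The function

$$f(t)=F_k\big(q_0,y_0,\eta_0+t(\eta_*-\eta_0),\,t\Lambda^{-1/2}\big)$$

is holomorphic for $|t|<c\sqrt\Lambda$. Lemma S4, after rescaling, gives

$$\int_0^1\log^+\frac{F_*}{|f(t)|}\,dt\le C\gamma^2N.$$

Thus $|f(t_1)|\ge F_*e^{-C\gamma N}$ for some $t_1\in[1-\gamma,1]$. Let $\eta_1,u_1$ be the corresponding arguments of $F_k$. They lie in the stated intervals.

For each real unit vector $(v_1,v_2)\in\mathbb R^{2D}$, the function

$$\zeta\mapsto F_k(q_0+\zeta v_1,y_0+\zeta v_2,\eta_1,u_1)$$

is holomorphic and bounded by $e^{CN}|f(t_1)|$ for $|\zeta|<c$. By Lemma S4 and Markov's inequality, its modulus is at least $|f(t_1)|e^{-C\gamma^2N}$ on at least half of $[0,1/\Lambda]$.

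In polar coordinates, these points fill at least a fraction $2^{-2D}$ of the ball of radius $1/\Lambda$ about $(q_0,y_0)$. Let $S$ be their image under $(q,y)\mapsto(q,y/u_1)$. This map increases volume, and $|y|\le1+1/\Lambda$ gives the bound on $|p|$. $\blacksquare$

**Proposition S6.** *Let $1\le n\le s$. As $\Delta t\to0$, uniformly over $k\ge1$ and over $\psi\in\mathcal S$ with $|\kappa_n|\ge e^{-\Lambda_n}$,*

$$\mathcal R(\psi,k,\Delta t)\ge|\kappa_n|\,e^{-(3/2+o(1))\Lambda_n}.$$

*Proof.* Put $\Lambda=\Lambda_n$ and $N=\max\{k,\Lambda\}$. By (1), there is a mode with $|\xi|\ge N/R$ and $|\hat U(\xi)|\ge e^{-N-o(N)}$. Set

$$y_0=\frac\xi{|\xi|},\qquad \eta_0=\frac{2\pi n}{|\xi|},\qquad \eta_*=\frac{2\pi nR}\Lambda=\Delta t\sqrt\Lambda.$$

Then $\eta_0\le2\pi nR/N\le\eta_*$. A Fourier coefficient is bounded by the supremum of the function, so (S6) provides a real $q_0$ with

$$|F_k(q_0,y_0,\eta_0,0)|\ge|\kappa_n|\,e^{-N-o(N)}\left(\frac N{2\pi nR}\right)^{k+1}.$$

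The right-hand side is at least $e^{-C_0N}N^k$ for a fixed $C_0$, and Lemma S5 applies. With the step $h=\eta_1u_1\le\Delta t$, we have on $S$

$$|E_k|=\eta_1^{k+1}|F_k|\ge|\kappa_n|\,e^{-(1+\omega)N}(N/\Lambda)^k,$$

where $\omega\to0$ as $\Delta t\to0$, independently of $k$ and $\psi$.

Either $N=k$ or $N=\Lambda$, so $(N/\Lambda)^k=(N/\Lambda)^N$. The minimum of $N\log(N/\Lambda)-(1+\omega)N$ over $N>0$ is $-e^\omega\Lambda$. Consequently, for every order,

$$|E_k|\ge\lambda:=|\kappa_n|\exp(-e^\omega\Lambda)\quad\text{on }S. \tag{S9}$$

It remains to pass from one step to a leg. Since $E_k=\Delta_{L+1}-\Delta_L\circ\psi_h$ and $\psi_h$ preserves volume, there is $\ell\in\{L,L+1\}$ such that $|\Delta_\ell|\ge\lambda/2$ on a subset of $S\cup\psi_h(S)$ of volume at least $\operatorname{vol}(S)/2$.

The map $\psi_h^\ell$ followed by a momentum flip is a volume-preserving involution that reverses the sign of $\Delta_\ell$. Applying it if necessary, we obtain a set of volume at least $\operatorname{vol}(S)/4$ on which $\Delta_\ell\ge\lambda/2$.

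These maps change $|p|$ by $O(1)$. The density of $\mu$ on the resulting set is therefore at least $e^{-\Lambda/2-o(\Lambda)}$. The rejection probability there is at least $\lambda/4$, because $\lambda\le1$ for small $\Delta t$. Thus

$$r_\ell\ge c\,\lambda\,\Lambda^{-2D}e^{-\Lambda/2-o(\Lambda)}=|\kappa_n|\,e^{-3\Lambda/2-o(\Lambda)}.\qquad\blacksquare$$

## 5 Proof of Theorem 1

The following lemma uses Prony's classical annihilating polynomial.

**Lemma S7.** *Every $s$-stage integrator satisfies $\max_{1\le n\le s}|\kappa_n|\ge2^{-s}$. If all $a_\nu\ge0$ and $\kappa_1=\dots=\kappa_{s-1}=0$, then it is Verlet.*

*Proof.* The numbers $e^{2\pi ic_\nu}$ take $m\le s$ distinct values $z_1,\dots,z_m$. Write $\prod_j(1-z/z_j)=\sum_{n=0}^m\alpha_nz^n$. Then $\alpha_0=\kappa_0=1$, $\sum|\alpha_n|\le2^s$, and

$$\sum_{n=0}^m\alpha_n\kappa_{n-l}=0\qquad\text{for all }l\in\mathbb Z.$$

The case $l=0$ proves the first assertion.

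Under the second hypothesis, $l=0$ forces $m=s$. Since $\kappa_{-n}=\overline{\kappa_n}$, the cases $l=1,\dots,s-1$ give $\alpha_l=0$. The $z_j$ are therefore the vertices of a regular $s$-gon. The Vandermonde system for $\kappa_0,\dots,\kappa_{s-1}$ shows that each vertex carries total weight $1/s$.

The times $c_\nu$ are nondecreasing, lie in $[0,1]$ and are symmetric about $1/2$. If $J=s$, they must be $(\nu-\frac12)/s$, which gives position Verlet. If $J=s+1$, they must be $(\nu-1)/s$, with end weights $1/(2s)$ by symmetry. This gives velocity Verlet. $\blacksquare$

The upper bounds in parts (a) and (b) are Proposition S3. The lower bounds follow from Proposition S6:

- For (a), Lemma S7 gives each integrator an index $n\le s$ with $|\kappa_n|\ge2^{-s}$, and $\Lambda_n\le\Lambda_s$.
- For (b), take $n=1$.
- For (c), Lemma S7 gives an index $n\le s-1$ with $\kappa_n\ne0$.

For (d), apply Proposition S1 with $R'=0.9R$ and $P=2\sqrt k+C$. In case (a), apply it to the one-stage method with step $h/s$. For small $\Delta t$, along every leg that starts with $|p|\le2\sqrt k$,

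$$|\tilde H^{[k]}-H|\le C\sum_{j=1}^{k-1}j!\left(\frac{2.5}k\right)^j\le\frac Ck\sum_{j\ge1}j^{3/2}\left(\frac{2.5}e\right)^j=O(1/k).$$

Clipping does not alter the Metropolis test for these legs. The clipped density is within a factor $e^2$ of $\mu$ everywhere. By (S8), the remaining initial states have probability $e^{-2k+o(k)}$, which is negligible compared with $e^{-3k/2+o(k)}$. This proves (d). $\blacksquare$

## 6 Proof of Theorem 2

*(a)* If $|4b-1|<e^{-\Lambda_1}$, the assertion holds because $\frac32(\Lambda_2-\Lambda_1)=\frac32(2^{2/3}-1)\Lambda_1<\Lambda_1$. Otherwise, Proposition S6 with $n=1$ gives $|4b-1|\le\mathcal R\,e^{(3/2+o(1))\Lambda_1}$, which is the required bound.

*(b)* By (4) and (S2),

$$F_k(q,y,0,u)=-u^{k+1}[H,V_k](q,y/u),\qquad F_k(q,y,0,0)=-g_k\,(y\cdot\nabla)^{k+1}U(q).$$

Use (S5) with $1/u=\max\{|p|,2/\epsilon\}$, together with (S8), and let $R'\uparrow R$. This gives

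$$\mathcal E_k(b)\le(k!)^{3/2}(2\pi R)^{-k}e^{o(k)}.$$

For $b=1/4$, $V_k$ is $2^{-k}$ times the corresponding coefficient of one-stage Verlet. The bound then improves by the factor $2^{-k}$.

For even $k\ge2$, the Bernoulli polynomials satisfy $B_k(0)=B_k(1)=B_k$ and $B_k(\frac12)=(2^{1-k}-1)B_k$. Hence (S2) gives

$$g_k=\frac{B_k}{k!}\,d_k(b),\qquad d_k(b)=4b-1+2^{1-k}(1-2b),\qquad \frac{|B_k|}{k!}\ge(2\pi)^{-k}. \tag{S10}$$

Suppose that $|d_k(b)|\ge2^{-k}$. By (1), choose $\xi$ with $|\xi|\ge k/R$ and $|\hat U(\xi)|\ge e^{-k-o(k)}$, and put $y_0=\xi/|\xi|$. For some real $q_0$,

$$F_*=|F_k(q_0,y_0,0,0)|\ge|g_k|\,|\xi|^{k+1}|\hat U(\xi)|\ge|d_k(b)|\left(\frac k{2\pi eR}\right)^ke^{-o(k)}.$$

Apply Lemma S5 with $N=\Lambda=k$ and $\eta_0=\eta_*=0$. On the resulting set $S$ we have $|[H,V_k]|\ge k^{k/2}F_*e^{-o(k)}$, and $\mu(S)\ge e^{-k/2-o(k)}$. Therefore, uniformly over such $b$,

$$\mathcal E_k(b)\ge|d_k(b)|\,(k!)^{3/2}(2\pi R)^{-k}e^{-o(k)}. \tag{S11}$$

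For fixed $b\ne1/4$ we have $d_k(b)\to4b-1\ne0$, while $d_k(1/4)=2^{-k}$. Thus (S11) matches the upper bound in both cases.

Finally, a minimizer satisfies $\mathcal E_k(b^{[k]})\le\mathcal E_k(1/4)$. Either $|d_k(b^{[k]})|<2^{-k}$, or (S11) gives $|d_k(b^{[k]})|\le2^{-k+o(k)}$. Since $|4b-1|\le|d_k(b)|+2^{1-k}$ on $[0,\frac12]$, the last assertion follows. $\blacksquare$
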